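\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}

\title{A Short Proof for Finite Sample\\ Differentially Private Confidence Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Karwa and Vadhan on differentially private confidence intervals for a normal mean. It covers known and unknown variance, pure and approximate privacy, and the refinement in which the length exceeds the classical length by only an additive term. The main step is one draw from an exponential mechanism that estimates location and scale together. The same argument removes the polylogarithmic gap between their upper and lower bounds on the privacy term. We also include a short derivation of the lower bounds.
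\end{abstract}

\section{Introduction}
\subsection{Overview}

Differential privacy \citep{DMNS06} limits how much a statistical analysis can reveal about one person. \citet{KV18} showed that it is compatible with nearly optimal confidence intervals for the mean of a normal population. Any proof of their theorem must deal with three requirements.

\paragraph{Unknown location and scale:} The data are unbounded, and under approximate privacy so are the parameters. The right amount of noise is therefore not known in advance.

\paragraph{Finite sample guarantees:} Coverage must hold at every sample size. Length is measured in expectation, so even a rare overestimate of the scale must be accounted for.

\paragraph{The classical leading term:} In the sharpest form of the theorem, privacy may add a lower order term to the classical length, but may not multiply it by a constant.

\medskip
In this paper we meet all three with a single private estimate of the pair $(\mu,\sigma)$, followed for the third by one use of the Laplace mechanism.

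\subsection{Confidence Intervals for a Normal Mean}

Let $X_1,\dots,X_n$ be iid $N(\mu,\sigma^2)$. We call $(\mu,\sigma)\in\R\times(0,\infty)$ \emph{admissible} if $|\mu|<R$ and $\smin\le\sigma\le\smax$. The values $R=\infty$, $\smin=0$ and $\smax=\infty$ are allowed. A possibly randomized interval $I=I(X_1,\dots,X_n)$ has \emph{level $1-\alpha$} if $\P(\mu\in I)\ge1-\alpha$ for every admissible pair.

Without privacy, the usual interval has length $2\sigma z_{1-\alpha/2}/\sqrt n$ when $\sigma$ is known. When $\sigma$ is unknown, Student's interval has expected length $2\sigma k_nt_{n-1,1-\alpha/2}/\sqrt n$. Here $z$ and $t$ denote normal and Student quantiles, and $k_n\sigma$ is the expectation of the sample standard deviation.

\subsection{Differential Privacy}

Call $x,x'\in\R^n$ \emph{neighbors} if they agree in all but one entry. An algorithm $M$ is \emph{$(\eps,\delta)$-differentially private} (DP) if
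\[
\P(M(x)\in E)\le e^\eps\,\P(M(x')\in E)+\delta
\]
for all neighbors $x,x'$ and all events $E$. Throughout, $0<\eps\le1$, $0\le\delta<1$ and $0<\alpha<1/2$.\footnote{Karwa and Vadhan write $\eps>0$, but they also use $\eps=O(1)$, when they absorb the sampling term of their Lemma 2.3 into its privacy term. Some upper bound is necessary. Otherwise a large $\eps$ would allow $n=1$ in their unknown variance theorem with unbounded parameters. For $\sigma>1$, $N(0,\sigma^2)$ is a mixture of the laws $N(\mu,1)$, so the expected length would stay bounded as $\sigma\to\infty$. This is impossible even without privacy.}

\subsection{Statistical Inference with Differential Privacy}

The proof of \citet{KV18} makes four private releases in sequence: a histogram for the scale, a histogram for the location, a clamped mean and a clamped variance. It analyzes two histogram algorithms, ranks the Gaussian masses of the bins in each histogram, sums the contributions of wrongly chosen bins, and estimates quantiles of the $t$-distribution.

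Later estimators, such as those of \citet{BDKU20} and \citet{DY23}, find the range by other multistage procedures and aim at point estimation. \citet{DFMBG20} give practical intervals whose coverage is checked experimentally. \citet{CCA26} obtain confidence regions from the asymptotics of the exponential mechanism.

The work closest to ours is that of \citet{BKSW19}, simplified and extended by \citet{AAK21}. They learn a Gaussian with unbounded parameters by private selection, using the fact that few members of a suitable cover lie near any one distribution. The argument of Bun et al.\ needs such a cover, pairwise contests, random hashing and a stability-based selection step. A related line of work truncates an exponential mechanism and first tests privately that the dataset is safe \citep{BGSUZ21,AUZ23}, following \citet{DL09}. Both approaches give error bounds that hold with high probability. Such bounds alone control neither the expected length nor its leading constant.

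\subsection{Our Results}

Let
\[
K_0=\frac{R+\smax}{\smin},\qquad K=\min\Big\{K_0,\;1+\frac\eps\delta\Big\}\in[1,\infty].
\]
All our length bounds hold under the condition
\begin{equation}\label{eq:n}
n\ge\frac c\eps\log\frac K\alpha .
\end{equation}
The constant $c$ and all constants in $O(\cdot)$ are universal.

\paragraph{Known Variance:} Here $\smin=\smax=\sigma$.

\begin{theorem}[known variance case]\label{thm:known}
For every $n$ there are intervals $I_1$ and $I_2$, each $(\eps,\delta)$-DP and of level $1-\alpha$, with fixed widths $\beta_1$ and $\beta_2$. If \eqref{eq:n} holds, then
\begin{align}
\beta_1&\le O\Big(\frac{\sigma}{\sqrt n}\sqrt{\log\frac1\alpha}+\frac{\sigma}{\eps n}\log\frac1\alpha\Big),\label{eq:b1}\\
\beta_2&\le\frac{2\sigma}{\sqrt n}\,z_{1-\alpha/2}+O\Big(\frac{\sigma}{\eps n}\log^{3/2}\frac n\alpha\Big).\label{eq:b2}
\end{align}
\end{theorem}

\paragraph{Unknown Variance:} The main theorem gives the same bounds without knowledge of $\sigma$.

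\begin{theorem}[unknown variance case]\label{thm:unknown}
For every $n$ there are intervals $I_1$ and $I_2$, each $(\eps,\delta)$-DP and of level $1-\alpha$. If \eqref{eq:n} holds, then for every admissible $(\mu,\sigma)$ the expected lengths $\beta_j=\E|I_j|$ satisfy \eqref{eq:b1} and \eqref{eq:b2}. In particular,
\begin{equation}\label{eq:student}
\beta_2\le\frac{2\sigma}{\sqrt n}\,k_nt_{n-1,1-\alpha/2}+O\Big(\frac{\sigma}{\eps n}\log^{3/2}\frac n\alpha\Big).
\end{equation}
\end{theorem}

To compare with \citet{KV18}, note that
\[
\log\frac K\alpha\le\min\Big\{\max\Big\{\log\frac R{\smin},\log\frac{\smax}{\smin}\Big\},\log\frac1\delta\Big\}+2\log\frac1\alpha .
\]
So the two theorems contain their Theorems 1.1--1.3 and the additive refinement in their Theorem 5.2, with the logarithms there read as nonnegative. When $\delta>0$, no bounds on the parameters are needed. There are also two small gains: \eqref{eq:b1} has $\log(1/\alpha)$ in place of $\mathrm{polylog}(n/\alpha)$, and \eqref{eq:n} has no $\log\log(1/\eps)$ term.

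\paragraph{Lower Bounds:} The privacy term in \eqref{eq:b1} has the right order.

\begin{theorem}[lower bound]\label{thm:lower}
Let $\sigma$ be known, and let $S$ be an $(\eps,\delta)$-DP confidence set of level $1-\alpha$, with $\delta<\alpha/(2n)$. Let $\beta$ be its expected measure under any one mean $\mu_0\in(-R,R)$. Then
\[
\beta\ge\frac1{20}\min\Big\{\frac{\sigma}{80\,\eps n}\log\frac1\alpha,\;R\Big\}.
\]
If $\beta<\sigma<R$, then also
\[
e^{\eps n}\ge\frac13\max\Big\{\frac1\alpha,\;\min\Big\{\frac R\sigma,\frac\eps\delta\Big\}\Big\}.
\]
\end{theorem}

This is their Theorem 1.4, with a correction to the bound on $n$ that we explain in Section~\ref{sec:lower}.

\subsection{Techniques}

\paragraph{Upper Bounds:}
We score a candidate $(m,s)$ by the Kolmogorov distance between $N(m,s^2)$ and the data. We measure sets of candidates by $dm\,ds/s^2$. The distance and the measure are both unchanged by a change of location and scale. By the triangle inequality, the candidates with a good score therefore have measure at most $2$ \emph{for every dataset}.

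This bound replaces the search for a range. Since it holds in the worst case, an unbounded parameter space needs no private test. Since it is a constant, no logarithm is lost.

The resulting $s$ estimates $\sigma$ up to a factor $1+\tilde O(1/\sqrt n+1/(\eps n))$. Putting $s$ into the known variance interval then costs only a lower order term. So we need no private sample variance and no estimates for the $t$-distribution.

Several ingredients are borrowed. The exponential mechanism is due to \citet{MT07}, and \citet{WZ10} used it with the Kolmogorov distance to release synthetic data. \citet{HKMN23} analyze it through ratios of volumes, with a normalized volume for covariances. Selection among few candidates of positive score goes back to \citet{BNS13}, and a dummy outcome that competes with them appears in \citet{DR19} and \citet{GKM20}. The clamping step is that of \citet{Smith11} and \citet{KV18}. Our contribution is to combine the Kolmogorov score with the invariant measure, so that one calculation gives both coverage and expected length.

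\paragraph{Lower Bounds:}
Like Karwa and Vadhan, we write the expected size as an integral of inclusion probabilities \citep{Pratt61} and couple two samples. We replace their moment generating function calculation by Markov's inequality, as \citet{ASZ18} do for testing. We claim no new idea in this part.

\subsection{Directions for Future Work}

We do not know the best logarithmic factor in \eqref{eq:b2}. Our constants are large. The theorems, like the originals, make no claim about running time. The original algorithms are easy to implement, however, and we have not studied the cost of sampling from our two-dimensional density.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:est} constructs the estimate of $(\mu,\sigma)$. Sections~\ref{sec:known} and~\ref{sec:unknown} turn it into intervals, and Section~\ref{sec:lower} proves the lower bounds. The appendix records the tail bounds we use.

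\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}

Logarithms are natural. The standard normal cdf and density are $\Phi$ and $\phi$. Let $\Theta=\R\times(0,\infty)$, and for $\theta=(m,s)\in\Theta$ let $\Phi_\theta$ be the cdf of $N(m,s^2)$. The empirical cdf of $x\in\R^n$ is $F_x$. We use the distance and the measure
\[
d(F,G)=\sup_y|F(y)-G(y)|,\qquad d\nu=\frac{dm\,ds}{s^2}\quad\text{on }\Theta .
\]

\subsection{Differential Privacy}

We use two textbook facts \citep{DMNS06,DR14}.

\begin{lemma}[Composition]\label{lem:comp}
If $M_1$ is $(\eps_1,\delta)$-DP and $M_2(\cdot,\omega)$ is $(\eps_2,0)$-DP for each $\omega$, then any function of the pair $(M_1(x),M_2(x,M_1(x)))$ is $(\eps_1+\eps_2,\delta)$-DP.
\end{lemma}

\begin{lemma}[Laplace mechanism]\label{lem:lap}
Let $\xi$ have density $e^{-|y|}/2$, so that $\P(|\xi|>y)=e^{-y}$ for $y\ge0$. If $|f(x)-f(x')|\le A$ for all neighbors, then $f(x)+A\xi/\eps$ is $(\eps,0)$-DP.
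\end{lemma}

\section{A differentially private estimate of location and scale}\label{sec:est}

\begin{theorem}\label{thm:est}
There are universal constants $c_1,c_2$ with the following property. Let $0<\gamma<1/2$ and $n\ge(c_2/\eps)\log(K/\gamma)$, and put
\[
\tau=c_1\Big(\sqrt{\frac{\log(1/\gamma)}n}+\frac{\log(1/\gamma)}{\eps n}\Big).
\]
Then $\tau\le1/2$, and there is an $(\eps,\delta)$-DP algorithm whose output $(m,s)\in\R\times[0,\infty)$ satisfies, for every admissible $(\mu,\sigma)$:
\begin{enumerate}
\item High probability bound: $\P(|m-\mu|+|s-\sigma|\le\tau\sigma)\ge1-\gamma$.
\item Expectation bound: $\E s\le(1+\tau)\sigma$.
\end{enumerate}
\end{theorem}

Part (1) will give coverage and Part (2) will give expected length. Before the proof, we compare $d$ with the error in the parameters. Given a center $\theta_0=(\mu,\sigma)\in\Theta$, define
\[
\rho=\rho(m,s)=\frac{|m-\mu|+|s-\sigma|}\sigma,\qquad D(\theta_0)=\{\theta\in\Theta:\rho\le1/2\}.
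\]

\begin{lemma}\label{lem:geom}
For all $\theta_0,\theta\in\Theta$:
\begin{enumerate}
\item[(a)] If $d(\Phi_\theta,\Phi_{\theta_0})<1/16$, then $\rho\le8\,d(\Phi_\theta,\Phi_{\theta_0})$, and so $\theta\in D(\theta_0)$.
\item[(b)] If $\theta\in D(\theta_0)$, then $d(\Phi_\theta,\Phi_{\theta_0})\le\rho$.
\item[(c)] For measurable $f\ge0$, the integral $\int_{D(\theta_0)}f(\rho)\,d\nu$ is between $1$ and $16$ times $\int_0^{1/2}f(y)\,y\,dy$. In particular, $\nu(D(\theta_0))\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $m=\mu+\sigma u$ and $s=\sigma(1+v)$, so that $\rho=|u|+|v|$. Evaluating both cdfs at $m+sy$ gives
\[
d(\Phi_\theta,\Phi_{\theta_0})=\sup_y|\Phi(y+u+vy)-\Phi(y)|.
\]
(a) One of $y=\pm1$ has $|u+vy|=\rho$. Since $\phi>1/8$ on $[-3/2,3/2]$, the supremum is at least $\min\{\rho,1/2\}/8$.

(b) Since $|v|\le1/2$, we have $|\Phi(y+vy)-\Phi(y)|\le|vy|\,\phi(y/2)\le|v|$. The shift by $u$ adds at most $|u|$.

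(c) We have $d\nu=du\,dv/(1+v)^2$, and $1/4\le(1+v)^{-2}\le4$ on $D(\theta_0)$. The set $\{|u|+|v|\le y\}$ has area $2y^2$, whose derivative is $4y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
The hypothesis gives $K<\infty$ and $\eps n\ge c_2\log(2K)$. Put $\lambda=\eps n/3$ and $r=1/32$. We take $c_2$ large, so in particular $\lambda\ge2$.

\begin{algo}[Estimate of location and scale]\label{alg:est}
On input $x\in\R^n$:
\begin{enumerate}
\item For $\theta\in\Theta$, let $g_x(\theta)=\exp\big(\lambda\max\{r-d(F_x,\Phi_\theta),\,0\}\big)$.
\item Choose a domain $T$ and a background measure $\pi$, neither depending on $x$.

\emph{Bounded case} ($K=K_0$): $T=[-R-\smax,R+\smax]\times[\smin/2,2\smax]$, and $\pi$ is the restriction of $\nu$ to $T$.

\emph{Unbounded case} ($K<K_0$): $T=\Theta$, and $\pi$ is a mass $2K$ at the extra point $(0,0)$.
\item Let $W_x(E)=\pi(E)+\int_{E\cap T}(g_x-1)\,d\nu$, and let $Z_x$ be the total mass of $W_x$. Output $(m,s)$ with law $W_x/Z_x$.
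\end{enumerate}
\end{algo}

The function $g_x-1$ is bounded, and it vanishes outside $B_x=\{\theta:d(F_x,\Phi_\theta)<r\}$. Any two members of $B_x$ have cdfs at distance less than $1/16$. By Lemma~\ref{lem:geom}(a), $B_x\subseteq D(\theta)$ for any $\theta\in B_x$. Hence
\begin{equation}\label{eq:vol}
\nu(B_x)\le2\qquad\text{for every }x\in\R^n .
\end{equation}
In particular $0<Z_x<\infty$.

\paragraph{Privacy:}
Let $x,x'$ be neighbors and let $a=e^{\eps/3}$. Since $d(F_x,F_{x'})\le1/n$, we have $g_x\le a\,g_{x'}$ and $g_{x'}\le a\,g_x$. In the bounded case $W_x$ has density $g_x$ on $T$, so $W_x/Z_x\le a^2\,W_{x'}/Z_{x'}$.

In the unbounded case, $g_x-1\le a(g_{x'}-1)+(a-1)\mathbf 1_{B_x}$. So \eqref{eq:vol} gives
\[
W_x(E)\le a\,W_{x'}(E)+2(a-1).
\]
Exchanging $x$ and $x'$ and using $Z_x\ge2K\ge2$, we get $Z_{x'}\le(2a-1)Z_x\le a^2Z_x$. Therefore
\[
\frac{W_x(E)}{Z_x}\le a^3\,\frac{W_{x'}(E)}{Z_{x'}}+\frac{a-1}K\le e^\eps\,\frac{W_{x'}(E)}{Z_{x'}}+\delta ,
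\]
because $a-1\le\eps$ and $K=1+\eps/\delta$.

\paragraph{Proof of Part (1):}
Center $\rho$ at the true parameter $\theta_0$, and write $D=D(\theta_0)$. In both cases $D\subseteq T$, and the total mass of $\pi$ is between $\nu(D)$ and $4K$. Fix $0<t\le1/2$, and consider a dataset $x$ with
\[
\Delta:=d(F_x,\Phi_{\theta_0})\le t/32\le r/2 .
\]
By Lemma~\ref{lem:geom}(b), $g_x\ge e^{\lambda(r-\Delta)-1}$ on $\{\rho\le1/\lambda\}$. By (c), this set has measure at least $1/(2\lambda^2)$. Hence
\[
Z_x\ge\int_Dg_x\,d\nu\ge\frac{e^{\lambda(r-\Delta)}}{6\lambda^2}.
\]
The background $\pi$ thus contributes probability at most
\[
4K/Z_x\le24K\lambda^2e^{-\lambda/64}\le e^{-\lambda/128}\le e^{-\lambda t/64},
\]
where the middle inequality holds for large $c_2$.

If $\theta\in B_x$, then $d(\Phi_\theta,\Phi_{\theta_0})<r+\Delta<1/16$. By (a), $\theta\in D$ and $d(F_x,\Phi_\theta)\ge\rho/8-\Delta$. So on $B_x\cap\{\rho>t\}$, where $2\Delta\le\rho/16$, we have
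\[
\frac{g_x}{Z_x}\le6\lambda^2e^{\lambda(2\Delta-\rho/8)}\le6\lambda^2e^{-\lambda t/32}e^{-\lambda\rho/32}.
\]
By (c), the right side has integral at most $96\cdot32^2\,e^{-\lambda t/32}$ over $D$.

For the random sample, $\P(\Delta>t/32)\le2e^{-nt^2/512}$ by Proposition~\ref{prop:dkw}. Adding the three contributions gives
\begin{equation}\label{eq:tail}
\P(\rho>t)\le10^5\exp\Big(-\frac{n\min\{t^2,\eps t\}}{512}\Big)\qquad(0<t\le1/2).
\end{equation}
For large $c_1$ the right side is at most $\gamma$ at $t=\tau$. Once $c_1$ is fixed, increasing $c_2$ ensures $\tau\le c_1(c_2^{-1/2}+c_2^{-1})\le1/2$.

\paragraph{Proof of Part (2):}
We first show the crude bound $\E s^2\le8K^2\sigma^2$. In the bounded case, $s\le2\smax\le2K\sigma$. In the unbounded case, either $s=0$ or $(m,s)\in B_X$. Suppose the latter. Since $\Phi(-1)-r>1/8$, each of $(-\infty,m-s]$ and $(m+s,\infty)$ contains at least $n/8$ observations. One of these two sets is at distance at least $s$ from $\mu$. Thus $s^2\le(8/n)\sum_i(X_i-\mu)^2$, and the crude bound follows.

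Now $s\le\sigma+\sigma\min\{\rho,1/2\}+s\mathbf 1_{\{\rho>1/2\}}$. By the Cauchy--Schwarz inequality and \eqref{eq:tail},
\[
\frac{\E s}\sigma-1\le\int_0^{1/2}\P(\rho>t)\,dt+\sqrt{8K^2\,\P(\rho>1/2)}
=O\Big(\frac1{\sqrt n}+\frac1{\eps n}+Ke^{-\eps n/4096}\Big).
\]
For $c_2\ge8192$ we have $K\le e^{\eps n/8192}$, so the last term is $O(1/(\eps n))$. The implied constants do not depend on $c_1$ or $c_2$, so the total is at most $\tau$ for large $c_1$.
\end{proof}

\section{Estimating a confidence interval with known variance}\label{sec:known}

The proof below uses only Parts (1) and (2) of Theorem~\ref{thm:est} for coverage and length. We keep the letter $s$ throughout, so that it also serves in the next section.

\begin{proof}[Proof of Theorem~\ref{thm:known}]
If \eqref{eq:n} fails, both algorithms output $(-R,R)$, which is private and always covers. So assume \eqref{eq:n}. After each call to Algorithm~\ref{alg:est}, overwrite $s$ by the known value $\sigma$. This preserves privacy and Parts (1) and (2). Each interval below has length a fixed multiple of $s$, and hence has fixed width.

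For the first interval, apply Theorem~\ref{thm:est} with $\gamma=\alpha$ and output
\[
I_1=[m-2\tau s,\;m+2\tau s].
\]
With probability at least $1-\alpha$ we have $|m-\mu|\le\tau\sigma$ and $s\ge\sigma/2$, and then $\mu\in I_1$. Also $\E|I_1|=4\tau\,\E s\le6\tau\sigma$, which is \eqref{eq:b1}.

For the second interval, put
\[
\gamma=\frac\alpha{\eps n},\qquad b=\sqrt{2\log(n/\gamma)},\qquad \kappa=\frac{4(2b+1)}{\eps n},\qquad z'=z_{1-\alpha/2}+\frac{12}{\eps n}.
\]
We apply Theorem~\ref{thm:est} with this $\gamma$ and with $\eps/2$ in place of $\eps$, which does not increase $K$. Its hypothesis follows from \eqref{eq:n} for large $c$, since $\log(K/\gamma)=\log(K/\alpha)+\log(\eps n)$ and $\eps n\ge c\log2$. Let $\tau\le1/2$ be the resulting accuracy.

\begin{algo}[Interval with the classical leading term]
On input $X_1,\dots,X_n$:
\begin{enumerate}
\item Obtain $(m,s)$ from Algorithm~\ref{alg:est} with privacy parameters $(\eps/2,\delta)$.
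\item Let $Y_i$ be the point of $[m-(2b+1)s,\;m+(2b+1)s]$ nearest to $X_i$.
\item Let $\tilde\mu=\frac1n\sum_iY_i+\kappa s\xi$, where $\xi$ is an independent variable as in Lemma~\ref{lem:lap}.
\item Output $I_2=[\tilde\mu-hs,\;\tilde\mu+hs]$, where $h=\dfrac{z'}{(1-\tau)\sqrt n}+\kappa\log\dfrac1\gamma$.
\end{enumerate}
\end{algo}

\paragraph{Privacy:}
For fixed $(m,s)$, changing one observation changes the mean of the $Y_i$ by at most $2(2b+1)s/n=\kappa s\eps/2$. Lemmas~\ref{lem:lap} and~\ref{lem:comp} show that $I_2$ is $(\eps,\delta)$-DP.

\paragraph{Coverage:}
Consider the four events
\[
|m-\mu|+|s-\sigma|\le\tau\sigma,\qquad \max_i|X_i-\mu|\le b\sigma,\qquad |\xi|\le\log\frac1\gamma,\qquad |\bar X-\mu|\le\frac{\sigma z'}{\sqrt n}.
\]
Each of the first three fails with probability at most $\gamma$, by Part (1), Proposition~\ref{prop:gauss} and Lemma~\ref{lem:lap} respectively. By Proposition~\ref{prop:gauss} and $\eps n\ge6$, the fourth fails with probability at most
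\[
\alpha e^{-6/(\eps n)}\le\alpha\Big(1-\frac3{\eps n}\Big)=\alpha-3\gamma .
\]
So all four hold with probability at least $1-\alpha$. In that case $\sigma\le s/(1-\tau)\le2s$, and so $|X_i-m|\le(b+1/2)\sigma\le(2b+1)s$. Hence $Y_i=X_i$ for all $i$, and
\[
|\tilde\mu-\mu|\le|\bar X-\mu|+\kappa s|\xi|\le hs .
\]

\paragraph{Length of the Interval:}
Let $L=\log(n/\alpha)$. By Part (2) and the inequality $(1+\tau)/(1-\tau)\le1+4\tau$,
\[
\E|I_2|\le2h(1+\tau)\sigma\le\frac{2\sigma z'}{\sqrt n}(1+4\tau)+3\sigma\kappa\log\frac1\gamma .
\]
Here $\log(1/\gamma)\le L$, and both $b$ and $z'$ are $O(\sqrt L)$. Also $\tau=O(\sqrt{L/n}+L/(\eps n))$. So each of $(z'-z_{1-\alpha/2})/\sqrt n$, $z'\tau/\sqrt n$ and $\kappa\log(1/\gamma)$ is $O(L^{3/2}/(\eps n))$. This gives \eqref{eq:b2}.
\end{proof}

\section{Estimating a confidence interval with unknown variance}\label{sec:unknown}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
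Run the two algorithms of Section~\ref{sec:known} without overwriting $s$. They then make no use of $\sigma$. The proofs of privacy, coverage, \eqref{eq:b1} and \eqref{eq:b2} apply word for word.

For \eqref{eq:student}, let $\hat s$ be the sample standard deviation and let $t=t_{n-1,1-\alpha/2}$. Since $\hat s$ is independent of $\bar X$ and $\Phi$ is concave on $[0,\infty)$,
\[
1-\frac\alpha2=\P\big(\sqrt n(\bar X-\mu)\le t\hat s\big)=\E\,\Phi(t\hat s/\sigma)\le\Phi(k_nt).
\]
Thus $z_{1-\alpha/2}\le k_nt$, and \eqref{eq:student} follows from \eqref{eq:b2}.
\end{proof}

\section{Lower bounds for confidence sets with known variance}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p(\mu)$ be the probability that $\mu\in S$ when the true mean is $\mu_0$. By Tonelli's theorem, $\beta\ge\int_{-R}^Rp(\mu)\,d\mu$.

Put $\delta_*=\delta\sum_{j=1}^ne^{-j\eps}$, so that $\delta_*\le\min\{\alpha/2,\;\delta/\eps\}$. If $x$ and $x'$ differ in at most $k$ entries, where $k\ge0$ is real, then iterating the definition of privacy gives
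\begin{equation}\label{eq:group}
\P(S(x)\in E)\le e^{\eps k}\big(\P(S(x')\in E)+\delta_*\big).
\end{equation}

For the first bound, take $k=\log(1/\alpha)/(4\eps)$ and any $\mu\in(-R,R)$ with $|\mu-\mu_0|\le\sigma k/(20n)$. The total variation distance between $N(\mu_0,\sigma^2)$ and $N(\mu,\sigma^2)$ is at most $|\mu-\mu_0|/\sigma$. So the two samples can be coupled to differ in at most $k/20$ entries in expectation. By Markov's inequality, \eqref{eq:group} and coverage at $\mu$,
\[
1-p(\mu)\le\frac1{20}+\alpha^{-1/4}\cdot\frac{3\alpha}2\le\frac1{20}+\frac32\cdot2^{-3/4}<\frac{19}{20}.
\]
These values of $\mu$ fill a set of measure at least $\min\{\sigma k/(20n),R\}$, which proves the bound.

For the second bound, we may assume $R<\infty$, since the other case follows by letting $R$ grow. As $\beta<\sigma$, some $\mu\in(-R,R)$ has $p(\mu)<\sigma/(2R)<1/2$. Apply \eqref{eq:group} with $k=n$ in both directions:
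\[
\frac12\le1-p(\mu)\le e^{\eps n}\cdot\frac{3\alpha}2,\qquad
\frac12\le1-\alpha\le e^{\eps n}\Big(\frac\sigma{2R}+\frac\delta\eps\Big).
\]
These two inequalities give the claim.
\end{proof}

For $\alpha\le1/4$, the second bound yields
\[
\eps n=\Omega\big(\min\{\log(R/\sigma),\log(\eps/\delta)\}+\log(1/\alpha)\big).
\]
The original proof needs a similar restriction on $\alpha$, since it produces $\log(1/(4\alpha))$.

Karwa and Vadhan state this bound with $\log(1/\delta)$ in place of $\log(\eps/\delta)$. The two forms agree up to a factor of $2$ when $\delta\le\eps^2$, but their form fails in general. To see this, take $R=\infty$, $\alpha=1/8$ and $\delta=\eps/A$ for a large constant $A$. Theorem~\ref{thm:known} gives width less than $\sigma$ with $n=O(\log(A)/\eps)$, and this $n$ satisfies $\delta<\alpha/(2n)$. As $\eps\to0$, the product $\eps n$ stays bounded while $\log(1/\delta)\to\infty$.

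\section{Appendix: Tail bounds}

\begin{proposition}[Dvoretzky--Kiefer--Wolfowitz inequality, \citealp{Massart90}]\label{prop:dkw}
If $X_1,\dots,X_n$ are iid with cdf $F$, then $\P(d(F_X,F)>y)\le2e^{-2ny^2}$ for all $y>0$.
\end{proposition}

\begin{proposition}[Gaussian tails]\label{prop:gauss}
Let $Q=1-\Phi$. For $y,\eta\ge0$,
\[
2Q(y)\le e^{-y^2/2}\qquad\text{and}\qquad Q(y+\eta)\le e^{-\eta/2}Q(y).
\]
In particular, $z_{1-\alpha/2}\le\sqrt{2\log(1/\alpha)}$.
\end{proposition}

\begin{proof}
Integrating $\phi(y+w)\le e^{-y^2/2}\phi(w)$ over $w\ge0$ gives the first bound. It implies $Q\le2\phi$ on $[0,\infty)$. So $(\log Q)'\le-1/2$ there, which gives the second.
\end{proof}

\end{document}
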